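\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{epigraph}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gb}{\bar{G}}

\begin{document}

\title{A Sharp Threshold for the (Diamond) Paradox with Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many firms each choose a price and a signal about match values, and consumers see both only by visiting. \cite{whit} shows that with identical firms and one common search cost, symmetric equilibria have the Diamond outcome: no active search, no consumer surplus, and monopoly profits. We let search costs have any distribution $H$ on $(0,\infty)$ and consider all equilibria with passive beliefs, including asymmetric and mixed ones. Let $h=\liminf_{c\downarrow0}H(c)/c$. If match values are i.i.d.\ on $[0,1]$, with mean $\mu$ and a continuous distribution whose hazard rate is nondecreasing, then every equilibrium has the Diamond outcome if and only if $h\le1/\mu$. For arbitrary independent match values in $[0,1]$, the condition $h\le1$ is sufficient, and the constant $1$ cannot be raised.
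\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; D82; D83
\newpage

\setlength{\epigraphwidth}{2.5in}
\epigraph{You better shop around.}{The Miracles (Shop Around)}

\section{Introduction}

When consumers must pay to learn prices, sellers of a homogeneous good charge the monopoly price and nobody searches (\cite{diamond}). The standard escapes from this paradox are to give some consumers free search (\cite{stahl89}) or to give all of them something to learn about the products (\cite{wol}). \cite{whit} shows that the second escape closes once firms control what their visitors learn. His main theorem says that if identical firms choose hidden prices and hidden signals, and all consumers have the same positive search cost, then every symmetric equilibrium has the Diamond outcome.

That theorem leaves two questions open. The first is whether firms could sustain search by taking different roles, with one making a safe offer and another a gamble, say. The second is what happens when search costs, though positive, can be arbitrarily small. The usual hold-up argument then fails, because even a slight worsening of a firm's best offer can lose it customers. The questions interact: in an asymmetric equilibrium consumers sort across firms, so a firm may be visited mostly by consumers with low search costs even if they are rare in the population.

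We answer both. We keep the independent match values in $[0,1]$, zero production costs, free first visit and passive beliefs of \cite{whit}. We allow any finite number $n\ge2$ of firms, any distribution $H$ of positive search costs, and any equilibrium, symmetric or not, pure or mixed. The relevant statistic is the lower density of search costs at zero,
\[
h=\liminf_{c\downarrow0}\frac{H(c)}{c}.
\]
Theorem \ref{main} shows that every equilibrium has the Diamond outcome when $h\le1$, whatever the firms' value distributions. If those distributions are continuous with nondecreasing hazard rates and means $\mu_i$, then $h\le1/\max_i\mu_i$ is enough. A common search cost gives $h=0$, so the earlier theorem is a special case for every finite $n$.

Theorem \ref{main2} shows that these bounds are sharp. When firms share one such distribution, with mean $\mu$, \textit{the paradox holds if and only if $h\mu\le1$}. The threshold depends neither on the number of firms nor on the shape of $H$ away from zero. Above it there are equilibria in which every consumer has positive expected surplus and, if arbitrarily low match values are possible, some consumers search actively. Thus free search is not needed to overturn the paradox.

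The argument starts from a deviation in which a firm caps the surplus it leaves at the reservation value of a consumer with search cost $\varepsilon$. The cap frees $\varepsilon$ of expected surplus, which the firm can turn into a higher price and more sales. It loses only buyers whose search cost is below $\varepsilon$. Each of them buys at most once, so the losses of \textit{all} firms together are at most $H(\varepsilon)$, however consumers sort themselves. Summing the firms' incentive constraints gives the constant $1$. The exact constant $1/\mu$ takes more work, because a firm that randomizes may make its most generous offer only rarely. We bound the demand for its other offers by blending a small amount of each into the most generous one.

The closest paper after \cite{whit} is \cite{hh}, who study symmetric equilibria of a disclosure game with smoothly distributed search costs and \textit{fixed} prices. They show that the informational Diamond paradox of \cite{aw23} survives when costs are bounded away from zero. When the lowest cost is zero, they characterize upper-censorship equilibria whose maximal informativeness is governed by $\min_cH(c)/c$. \cite{bk} characterize symmetric equilibrium disclosure, also without prices, when a positive mass of consumers search for free. As \cite{hh} report, an earlier version of that paper included prices in a duopoly with uniform values. In \cite{aw24} prices and information are advertised, and in \cite{bl} sellers disclose information about a common state. Here firms choose both instruments in secret, and we obtain a necessary and sufficient condition that covers all equilibria.

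The idea that the shape of the search cost distribution near zero decides whether low prices can be sustained comes from work on homogeneous goods, notably \cite{rob} and \cite{stahl96}. Our equilibria above the threshold combine the logic of Stahl's pure-strategy equilibria with the threshold disclosure of \cite{ar}. The capping deviation develops the pooling deviation of \cite{whit}. We describe consumer behavior by the effective values of \cite{kww}, \cite{arm} and \cite{cdk}. Our main contribution is the proof that, at and below the threshold, no combination of signals, randomization and asymmetry gives consumers anything.

\section{Model}

There are $n$ firms, $2\le n<\infty$, which produce at zero cost, and a unit mass of risk-neutral consumers who each want at most one unit. A consumer's match value at firm $i$, $X_i$, has cdf $G_i$ on $[0,1]$ and mean $\mu_i>0$. Buying at price $p_i$ gives her $X_i-p_i$, and not buying gives her $0$. She privately knows her search cost $C$, which has cdf $H$ with $H(0)=0$. The variables $C,X_1,\dots,X_n$ are independent.

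Firms simultaneously choose a price $p_i\ge0$ and a signal about $X_i$, and may randomize independently. Only posterior means matter, so we use a standard reduction (see, e.g., \cite{gk}). Write $w^+=\max\{w,0\}$ and
\[
\Gb_i(a)=1-G_i(a),\qquad T_i(a)=\E(X_i-a)^+\qquad(a\in\mathbb{R}).
\]
The function $T_i$ is convex, with right derivative $-\Gb_i$.

\begin{remark}\label{mpc}
A distribution $F$ of posterior means is induced by some signal if and only if it has mean $\mu_i$ and $\int(x-a)^+dF(x)\le T_i(a)$ for all $a$. We call a price together with such a distribution an \textit{offer}.
\end{remark}

A consumer visits firms one at a time, in any order she likes, with recall. A visit reveals the firm's offer and her posterior mean. The first visit is free and every consumer makes it; each later visit costs $C$. An \textit{equilibrium} is a perfect Bayesian equilibrium with passive beliefs: after every history, consumers expect unvisited firms to play their equilibrium strategies. We place no restriction on how consumers break ties.

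An equilibrium has the \textit{Diamond outcome} if almost no consumer makes a second visit, consumer surplus is zero, and each firm $i$ that is visited earns $\mu_i$ per visitor. Such an equilibrium always exists: each firm reveals nothing and charges $\mu_i$, and each consumer buys where she starts. We say that \textit{the paradox holds} if every equilibrium has the Diamond outcome. Recall that $h=\liminf_{c\downarrow0}H(c)/c\in[0,\infty]$. Finally, call $G_i$ \textit{regular} if it is continuous and $\Gb_i$ is log-concave, that is, its hazard rate is nondecreasing. Every distribution with a log-concave density is regular.

Until Theorem \ref{main} we fix an equilibrium. Statements about consumers hold almost surely. Think of all offers and signal realizations as drawn in advance, and let $Y_i$ be the posterior mean minus the price at firm $i$. The distribution of this \textit{surplus} includes the firm's randomization. Let $\bar y_i$ be the top of its support, and put
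\[
c^*=\max_i\E Y_i^+ .
\]
For $c>0$, the reservation value $z_i(c)$ is the unique solution of
\[
\E\left(Y_i-z_i(c)\right)^+=c .
\]
It is strictly decreasing in $c$, lies strictly below $\bar y_i$, and tends to $\bar y_i$ as $c\downarrow0$.

We use the solution of \cite{wei} in the following form (\cite{kww}). Suppose a searcher holds some options of known value and can inspect other, independent options $Y_j$ at cost $c$ each. The \textit{effective value} of an initially known option is its value, and that of option $j$ is $W_j=\min\{Y_j,z_j(c)\}$. Her optimal payoff is the expectation of the largest effective value, and a policy is optimal if and only if, almost surely,
\begin{enumerate}[label=(W\arabic*),leftmargin=3.5em]
\item it selects an option with the largest effective value, and
\item it selects $j$ whenever it inspects $j$ and finds $Y_j>z_j(c)$.
\end{enumerate}
Indeed, any policy's payoff is the expected effective value of its selection, less the expected sum of $(Y_j-z_j(c))^+$ over options that are inspected but not selected. Weitzman's rule satisfies both conditions.

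When a consumer visits firm $i$, let $R_i$ be the largest of $0$, the surpluses $Y_j$ at firms she visited earlier, and the values $W_j$ at the remaining firms $j\ne i$. Whether she visits $i$, and the value of $R_i$, depend only on her cost, her own randomization and the draws at other firms. They are therefore jointly independent of firm $i$'s draw and unaffected by its deviations.

\begin{lemma}\label{cons}
Consumers behave as follows.
\begin{enumerate}[label=(\alph*)]
\item Whatever offer firm $i$ makes, a visitor who draws surplus $y$ buys from it if $y>R_i$ and does not if $y<R_i$.
\item If a consumer with cost $c$ visits $i$, then $R_i\le z_i(c)^+$ and $\E Y_i^+\ge\min\{c,c^*\}$.
\item A consumer who buys nothing has $R_i=0$ at the first firm she visits.
\item A consumer with cost $c>c^*$ makes one visit and has expected payoff $c^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (c) are (W1), applied to the problem that remains after the visit in question.

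Suppose $c<c^*$. Some reservation value is positive, so the consumer would make a first visit even if she had to pay for it. Her strategy is therefore optimal in the problem in which every visit costs $c$. On the event that she visits $i$ and $Y_i>z_i(c)$, (W2) says that she buys from $i$ and that $W_j=Y_j$ at every firm visited earlier. Then (W1) gives $R_i\le z_i(c)$. The event $Y_i>z_i(c)$ has positive probability and is independent of the visit and $R_i$. Hence $0\le R_i\le z_i(c)$ at every visit, which also gives $\E Y_i^+\ge c$.

Suppose $c\ge c^*$. Then $W_j\le0$ for all $j$, so starting at $i$ is worth $\E Y_i^+$. She starts at a firm with $\E Y_i^+=c^*$, and $R_i=0$ there. The previous argument, applied to the problem that remains, shows that any later visit has $0\le R_i\le z_i(c)$, and so $\E Y_i^+\ge c$. This is impossible if $c>c^*$. Parts (b) and (d) follow.
\end{proof}

Now turn to the firms. Let $\Pi_i$ be firm $i$'s equilibrium profit, and define its demand
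\[
D_i(y)=\PP(\text{the consumer visits $i$ and }R_i\le y).
\]
This function is nondecreasing and vanishes for $y<0$. We drop the index when discussing a single firm. We represent an offer $(p,F)$ by the pair $(p,\nu)$, where $\nu$ is the restriction to $[0,\infty)$ of the distribution of $x-p$. For any finite measure $\nu$ on $[0,\infty)$ with bounded support, let $|\nu|$ be its mass and let
\[
L_\nu(u)=\int(y-u)^+d\nu(y).
\]
The function $L_\nu$ is $|\nu|$-Lipschitz. By Remark \ref{mpc}, every offer satisfies
\begin{equation}\label{feas}
L_\nu(u)\le T(u+p)\qquad\text{for all }u\in\mathbb{R}.
\end{equation}

\begin{lemma}\label{firm}
For each firm the following hold.
\begin{enumerate}[label=(\alph*)]
\item Almost every offer it makes satisfies $p\int D\,d\nu=\Pi$. If $\Pi>0$, then on the equilibrium path a visitor buys from it whenever $R\le Y$.
\item Let $r\ge0$, and let $\nu$ be a measure on $[0,\infty)$ with $|\nu|\le1$ and $L_\nu(u)\le T(u+r)$ for all $u\ge-r$. Then $r\int D\,d\nu\le\Pi$. The condition $|\nu|\le1$ is automatic if the inequality holds for all real $u$.
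\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{cons}(a), an offer $(p,F)$ sells at most $\int D(x-p)dF(x)$, and the same signal at any lower price sells at least that much. Thus $p\int D(x-p)dF(x)\le\Pi$ for every offer, with equality for every offer that earns $\Pi$. If $\Pi>0$, such an offer must sell exactly $\int D(x-p)dF(x)$. This proves (a).

For (b), let $Z$ be distributed as $\nu$ shifted up by $r$, with the remaining mass $1-|\nu|$ at $0$. Then $\E(Z-a)^+\le T(a)$ for $a\ge0$, so $\E Z\le\mu$. Choose $w\in[0,\mu]$ with $\E\max\{Z,w\}=\mu$, and let $F$ be the distribution of $\max\{Z,w\}$. The integral $\int(x-a)^+dF$ equals $\E(Z-a)^+$ for $a\ge w$ and $\mu-a$ for $a<w$. Both are at most $T(a)$. So $(r,F)$ is an offer, and $\int D(x-r)dF\ge\int D\,d\nu$. For the last claim, divide by $|u|$ and let $u\to-\infty$.
\end{proof}

The next four lemmata assume that $c^*>0$. Let $I$ be the set of firms visited with positive probability. For $0<\varepsilon<c^*$, let $I_\varepsilon=\{i\in I:z_i(\varepsilon)>0\}$. Define the events
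\begin{align*}
A_i&=\{\text{the consumer visits $i$ and }R_i\le Y_i^+\} &&(i\in I),\\
B_i(\varepsilon)&=\{\text{the consumer visits $i$ and }z_i(\varepsilon)<R_i\le Y_i\} &&(i\in I_\varepsilon),
\end{align*}
and put $\ell_i(\varepsilon)=\PP(B_i(\varepsilon))$. By independence,
\[
\PP(A_i)=\E D_i(Y_i^+),\qquad \ell_i(\varepsilon)=\E\big(D_i(Y_i)-D_i(z_i(\varepsilon))\big)^+ .
\]
So $\ell_i(\varepsilon)$ is the demand that firm $i$ would lose by capping its surplus at $z_i(\varepsilon)$.

\begin{lemma}\label{count}
Suppose $c^*>0$ and $0<\varepsilon<c^*$.
\begin{enumerate}[label=(\alph*)]
\item For $i\in I$, we have $\bar y_i>0$ and $\Pi_i>0$, and $D_i$ is continuous at $\bar y_i$.
\item Some $A_i$ with $i\in I$ occurs. If $C>\varepsilon$, some $A_i$ with $i\in I_\varepsilon$ occurs.
\item The events $B_i(\varepsilon)$ are disjoint, and $B_i(\varepsilon)\subseteq A_i\cap\{C<\varepsilon\}\cap\{Y_i>z_i(\varepsilon)\}$.
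\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lemma \ref{cons}(b) gives $\E Y_i^+>0$, so $\bar y_i>0$. It also gives $R_i<\bar y_i$ at every visit. Hence $D_i$ is continuous at $\bar y_i$, and $D_i(t)>0$ for some $t\in(0,\bar y_i)$. Since prices are nonnegative, the support of $G_i$ reaches at least $\bar y_i$. Full disclosure at a price in $(0,\bar y_i-t)$ therefore earns a positive profit.

(b) If the consumer buys from $i$, then $A_i$ occurs by Lemma \ref{cons}(a). If she buys nothing, then $A_i$ occurs at her first firm by Lemma \ref{cons}(c). If $C>\varepsilon$, she visits only firms in $I_\varepsilon$ by Lemma \ref{cons}(b).

(c) On $B_i(\varepsilon)$ she buys from $i$, by Lemma \ref{firm}(a), so these events are disjoint. Moreover $0<z_i(\varepsilon)<R_i\le z_i(C)^+$ there, so $C<\varepsilon$. The other two inclusions are immediate.
\end{proof}

We now compute what a firm gains from a cap. For $t>0$, let $\nu^t$ be the image of $\nu$ under $y\mapsto\min\{y,t\}$. Then
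\begin{equation}\label{cap}
L_{\nu^t}(u)=L_\nu(u)-L_\nu(t)\quad\text{for }u<t,\qquad L_{\nu^t}(u)=0\quad\text{for }u\ge t .
\end{equation}

\begin{lemma}\label{gain}
If $0<\varepsilon<c^*$, then $\varepsilon\,\PP(A_i)\le\ell_i(\varepsilon)$ for every $i\in I_\varepsilon$. Moreover, $H(\varepsilon)\ge\varepsilon$.
\end{lemma}

\begin{proof}
Fix $i\in I_\varepsilon$ and let $t=z_i(\varepsilon)$. Take an offer $(p,\nu)$ that earns $\Pi$, so that $p>0$, and write
\[
\beta=|\nu|,\qquad q=\int D\,d\nu,\qquad e=L_\nu(t),\qquad l=\int(D(y)-D(t))^+d\nu(y).
\]
Put $\gamma=ep/(\beta(p+t))$ and $\lambda=\gamma/(p+\gamma)$. Consider the price $p+\gamma$ and the measure
\[
\hat\nu=(1-\lambda)\nu^t+\lambda\beta\,\delta_t ,
\]
where $\delta_t$ is the unit mass at $t$. For $u\ge t$ we have $L_{\hat\nu}(u)=0$. For $u<t$, \eqref{cap}, the Lipschitz property and \eqref{feas} give
\[
L_{\hat\nu}(u)\le L_\nu(u)-e+\lambda\beta t\le T(u+p+\gamma)+\beta\gamma+\lambda\beta t-e\le T(u+p+\gamma).
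\]
The last step uses $\beta\gamma+\lambda\beta t\le\beta\gamma(1+t/p)=e$. By Lemma \ref{firm}(b),
\[
pq\ge(p+\gamma)\int D\,d\hat\nu=p(q-l)+\gamma\beta D(t),
\]
that is, $eD(t)\le(p+t)l$. On the support of $\nu$ we have $p+y\le1$, so $p+t\le1-(y-t)$. Hence
\[
eD(t)\le l-\int(y-t)^+\big(D(y)-D(t)\big)d\nu(y),
\]
which rearranges to $\int(y-t)^+D(y)\,d\nu(y)\le l$. Averaging over the firm's offers,
\[
\E\left[(Y-t)^+D(Y^+)\right]\le\ell_i(\varepsilon).
\]
Both factors are nondecreasing in $Y$, so their covariance is nonnegative. Their means are $\varepsilon$ and $\PP(A_i)$. This proves the first claim.

Let $\omega$ be the probability that no $A_i$ with $i\in I_\varepsilon$ occurs. By Lemma \ref{count}, this event and the $B_i(\varepsilon)$ are disjoint subsets of $\{C\le\varepsilon\}$. Since $\varepsilon<c^*\le1$,
\[
H(\varepsilon)\ge\omega+\sum_{i\in I_\varepsilon}\ell_i(\varepsilon)\ge\omega+\varepsilon(1-\omega)\ge\varepsilon. \qedhere
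\]
\end{proof}

This already rules out $c^*>0$ when $h<1$. To reach the exact threshold we let the cap approach the top of the support. Suppose $h<\infty$, and choose $\varepsilon_k\downarrow0$ with $H(\varepsilon_k)/\varepsilon_k\to h$. For large $k$ we have $I_{\varepsilon_k}=I$. Because $C$ is independent of the surpluses, Lemma \ref{count}(c) gives
\[
\sum_{i\in I}\ell_i(\varepsilon_k)\le H(\varepsilon_k)\,\PP\big(Y_i>z_i(\varepsilon_k)\text{ for some }i\in I\big).
\]
Along a subsequence, then, each $\ell_i(\varepsilon_k)/\varepsilon_k$ has a finite limit $s_i$, and
\begin{equation}\label{sum}
\sum_{i\in I}s_i\le h\psi,\qquad\text{where }\psi=\PP(Y_i=\bar y_i\text{ for some }i\in I).
\end{equation}
The number $s_i$ is the demand that firm $i$ loses per unit of surplus withdrawn from the top. The next lemma says that no use of this surplus can return more than $s_i$ per unit.\footnote{The lemma plays the role of a bound on the slope of a price function in the sense of \cite{dm}. We prove it directly, since we know little about $D_i$ beyond monotonicity.} We discard a null set of each firm's offers, so that every remaining \textit{equilibrium offer} earns $\Pi$, never leaves more than $\bar y$, and always leaves exactly $\bar y$ if $Y$ is constant.

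\begin{lemma}\label{limit}
Suppose $c^*>0$ and $h<\infty$, and fix $i\in I$. There is a price $p>0$, which is a limit of prices of equilibrium offers with $L_\nu(0)>0$, such that $q=\Pi/p$ and $s=s_i$ have the following property. If $\gamma,\lambda,K\ge0$ and a finite measure $\nu'$ on $[0,\bar y]$ satisfy
\begin{equation}\label{hyp}
L_{\nu'}(a-p)+\gamma\Gb(a)\le\lambda T(a)+K\qquad\text{for all }a\in\mathbb{R},
\end{equation}
then
\begin{equation}\label{con}
\int D\,d\nu'+\frac{\gamma q}{p}\le\lambda q+sK .
\end{equation}
In particular $q\le sp$, and so $s>0$.
\end{lemma}

\begin{proof}
Let $t_k=z_i(\varepsilon_k)$. Across equilibrium offers, $L_\nu(t_k)$ averages to $\varepsilon_k$ and $\int(D-D(t_k))^+d\nu$ averages to $\ell_i(\varepsilon_k)$. So some equilibrium offer $(p_k,\nu_k)$ has
\[
e_k:=L_{\nu_k}(t_k)>0,\qquad l_k:=\int(D-D(t_k))^+d\nu_k\le\frac{\ell_i(\varepsilon_k)}{\varepsilon_k}\,e_k .
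\]
Note that $e_k\le\bar y-t_k\to0$. Since $\Pi\le p_k\le1$, we may pass to a subsequence along which $p_k\to p>0$. Then $q_k:=\int D\,d\nu_k=\Pi/p_k\to q$.

Assume \eqref{hyp}, fix $K'>K$, and put $\eta_k=e_k/K'$. For large $k$, consider the price $p_k+\gamma\eta_k$ and the measure
\[
\hat\nu_k=(1-\lambda\eta_k)\,\nu_k^{t_k}+\eta_k\,(\nu')^{t_k}.
\]
For $u\ge t_k$ we have $L_{\hat\nu_k}(u)=0$. For $u<t_k$, put $a=u+p_k$. By \eqref{feas}, \eqref{cap} and \eqref{hyp},
\begin{align*}
L_{\hat\nu_k}(u)&\le(1-\lambda\eta_k)\big(T(a)-\eta_kK'\big)+\eta_k\big(\lambda T(a)+K-\gamma\Gb(a)+|\nu'|\,|p_k-p|\big)\\
&=T(a)-\gamma\eta_k\Gb(a)-\eta_k\big[(1-\lambda\eta_k)K'-K-|\nu'|\,|p_k-p|\big].
\end{align*}
The bracket does not depend on $u$ and is positive for large $k$. By convexity, $T(a)-\gamma\eta_k\Gb(a)\le T(a+\gamma\eta_k)$. Lemma \ref{firm}(b) therefore applies:
\[
(p_k+\gamma\eta_k)\left[(1-\lambda\eta_k)(q_k-l_k)+\eta_k\int D(\min\{y,t_k\})\,d\nu'(y)\right]\le p_kq_k .
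\]
The integral tends to $\int D\,d\nu'$ because $D$ is continuous at $\bar y$, and $\limsup l_k/\eta_k\le sK'$. Subtracting $p_kq_k$, dividing by $\eta_k$ and letting $k\to\infty$ gives
\[
\gamma q+p\left(\int D\,d\nu'-\lambda q-sK'\right)\le0 .
\]
Letting $K'\downarrow K$ gives \eqref{con}. The choice $\nu'=0$, $\lambda=0$, $\gamma=K=1$ gives $q\le sp$.
\end{proof}

For a regular distribution, Lemma \ref{limit} restricts all of a firm's equilibrium offers, including those that never leave a surplus near $\bar y$.

\begin{lemma}\label{reg}
Suppose $c^*>0$ and $h<\infty$. If $i\in I$ and $G_i$ is regular, then $\PP(A_i)\le s_i\mu_i$.
\end{lemma}

\begin{proof}
Let $p,q,s$ be as in Lemma \ref{limit}, and let $\bar x$ be the top of the support of $G$. Since $G$ is continuous, $T$ is differentiable and $\Gb(0)=1$. By log-concavity, for each $d\ge0$ the ratio $\Gb(a+d)/\Gb(a)$ is nonincreasing in $a<\bar x$. Integrating over $d$ shows that $m(a)=T(a)/\Gb(a)$ is nonincreasing, with $m(0)=\mu$. Since $(\log T)'=-1/m$,
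\begin{equation}\label{decay}
T(a+d)\le T(a)\exp(-d/m(a))\qquad(a<\bar x,\ d\ge0).
\end{equation}

\textit{Step 1: $p\le\mu$.} It suffices to show that $r\le\mu$ for every equilibrium offer $(r,\nu)$ with $L_\nu(0)>0$. Such an offer has $r|\nu|<L_\nu(-r)\le T(0)=\mu$. If $r>\mu$, then
\[
\theta:=\min\left\{1/|\nu|,\ \exp(r/\mu-1)\right\}>r/\mu .
\]
For $u\ge-\mu$, \eqref{feas} and \eqref{decay} give $\theta L_\nu(u)\le\theta T(u+r)\le T(u+\mu)$. Lemma \ref{firm}(b), applied to the price $\mu$ and the measure $\theta\nu$, yields $\mu\theta\,\Pi/r\le\Pi$. This is a contradiction.

Thus $0<q/s\le p\le\mu$, and there is an $a_*\in[0,\bar x)$ with $T(a_*)=q/s$.

\textit{Step 2: $m(a_*)\le p$.} Let $\alpha(a)$ be the right derivative of $-\log\Gb$ at $a<\bar x$. It is finite, nonnegative and nondecreasing. The continuous function $f=\Gb-\alpha(a_*)T$ has right derivative $\Gb(a)(\alpha(a_*)-\alpha(a))$ below $\bar x$, and vanishes from $\bar x$ on. So $f$ is maximized at $a_*$, and $f(a_*)\ge0$. Hence \eqref{hyp} holds with $\nu'=0$, $\gamma=1$, $\lambda=\alpha(a_*)$ and $K=f(a_*)$. Since $q=sT(a_*)$, inequality \eqref{con} reads $q/p\le s\Gb(a_*)$, which is the claim.

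Now take any equilibrium offer $(p',\nu')$. Write $\beta=|\nu'|>0$ and $q'=\int D\,d\nu'$, so that $p'q'=pq$. The next two steps show that
\begin{equation}\label{goal}
q'\le\beta sp .
\end{equation}

\textit{Step 3: the case $p'<p$.} By the Lipschitz property and \eqref{feas}, $L_{\nu'}(a-p)\le T(a)+\beta(p-p')$. So \eqref{con}, with $\gamma=0$ and $\lambda=1$, gives $q'-q\le s\beta(p-p')$. Since $q'-q=q'(p-p')/p$, this is \eqref{goal}.

\textit{Step 4: the case $d:=p'-p\ge0$.} Choose $a'\in[0,\bar x)$ with $\Gb(a')=\beta$, and let $\tau(v)=T(a')+\beta(a'-v)$ be the tangent to $T$ at $a'$. Thus $\tau\le T$. Put
\[
\lambda=\beta/\Gb(a_*),\qquad K=\big(\tau(a_*+d)-\lambda T(a_*)\big)^+ .
\]
Convexity gives $\lambda T(a)\ge\lambda T(a_*)-\beta(a-a_*)$, and therefore
\begin{equation}\label{tan}
\tau(a+d)-\lambda T(a)\le K\qquad\text{for all }a .
\end{equation}
We claim that \eqref{hyp} holds with $\gamma=0$. If $a\le a'-d$, then
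\[
L_{\nu'}(a-p)\le L_{\nu'}(a'-p')+\beta(a'-d-a)\le\tau(a+d),
\]
and \eqref{tan} applies. If $a\ge a'-d$, then \eqref{feas} bounds $L_{\nu'}(a-p)-\lambda T(a)$ by $g(a):=T(a+d)-\lambda T(a)$. Below $\bar x$,
\[
g'(a)=\Gb(a)\left(\lambda-\frac{\Gb(a+d)}{\Gb(a)}\right),
\]
and the term in parentheses is nondecreasing. So on $[a'-d,\bar x]$ the function $g$ is largest at an endpoint. We have $g(a'-d)\le K$ by \eqref{tan}, and $g=0$ from $\bar x$ on. This proves the claim.

Inequality \eqref{con} now gives
\[
q'\le s\max\{\lambda T(a_*),\ \tau(a_*+d)\}.
\]
If $q'\le s\lambda T(a_*)=\beta s\,m(a_*)$, then \eqref{goal} follows from Step 2. Otherwise, by \eqref{decay} and Step 2,
\[
\frac{q}{1+d/p}=q'\le s\tau(a_*+d)\le sT(a_*+d)\le q\exp(-d/p).
\]
This forces $d=0$ and $\tau(a_*)=T(a_*)$. The line $\tau$ is then tangent to $T$ at $a_*$, so $\beta=\Gb(a_*)$. Hence $q'=q=\beta s\,m(a_*)$, and \eqref{goal} holds again.

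\textit{Step 5.} Since $D$ is nondecreasing, $D(0)\le q'/\beta$. Conditional on the offer $(p',\nu')$, the mean of $D(Y^+)$ is thus
\[
q'+(1-\beta)D(0)\le q'/\beta\le sp\le s\mu .
\]
Averaging over equilibrium offers completes the proof.
\end{proof}

Adding these bounds across firms gives the first main result.

\begin{theorem}\label{main}
Every equilibrium, symmetric or not, pure or mixed, has the Diamond outcome if either
\begin{enumerate}[label=(\roman*)]
\item $h\le1$, or
\item every $G_i$ is regular and $h\le1/\max_i\mu_i$.
\end{enumerate}
In these cases, each visited firm with $G_i(0)=0$ charges $\mu_i$, induces the posterior mean $\mu_i$ with probability one, and sells to all of its visitors.\footnote{The proviso $G_i(0)=0$ is needed even with a common search cost. With Bernoulli values, full disclosure at price $1$ also earns $\mu_i$ per visitor.}

For arbitrary $H$ and $G_i$, let $\hat c=\inf\{c>0:H(c)<c\}$. In every equilibrium, a consumer whose search cost exceeds $\hat c$ makes one visit and has expected payoff at most $\hat c$.
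\end{theorem}

\begin{proof}
Let $v=1$ in case (i) and $v=\max_i\mu_i$ in case (ii), so that $vh\le1$. Suppose $c^*>0$. For every $i\in I$ we have $\PP(A_i)\le vs_i$, by Lemma \ref{gain} in case (i) and by Lemma \ref{reg} in case (ii). With Lemma \ref{count}(b) and \eqref{sum}, this gives
\[
1\le\sum_{i\in I}\PP(A_i)\le v\sum_{i\in I}s_i\le vh\psi\le\psi\le1 .
\]
So $\psi=1$, and $\PP(A_i)=vs_i$ for every $i\in I$. The $Y_i$ are independent and finite in number, so $\psi=1$ means that some $i\in I$ has $Y_i=\bar y_i$ with probability one. Every equilibrium offer of this firm has price $\mu_i-\bar y_i$ and sells $D_i(\bar y_i)=\PP(A_i)$. Lemma \ref{limit} then yields
\[
\PP(A_i)\le s_i(\mu_i-\bar y_i)<vs_i ,
\]
a contradiction.

Hence $c^*=0$. By Lemma \ref{cons}(d), consumers make one visit and obtain nothing. Every visitor has $R_i=0$, so by Lemma \ref{firm} a visited firm's profit per visitor is the maximum over offers of $p\,\PP(x\ge p)$, where $x$ is the posterior mean. This is at most $\mu_i$, and revealing nothing at price $\mu_i$ attains it. Attaining it requires $x\in\{0,p\}$ almost surely. If $G_i(0)=0$, then $x=0$ has probability zero, so $x=p=\mu_i$ and every visitor buys.

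Finally, Lemma \ref{gain} gives $c^*\le\hat c$ for any $H$, and Lemma \ref{cons}(d) gives the last claim.
\end{proof}

\subsection{Above the Threshold}

Now let the firms share one distribution $G$, with mean $\mu$. For $y>0$ with $\Gb(y)>0$, the \textit{threshold offer at $y$} reveals only whether the match value exceeds $y$ and charges $T(y)/\Gb(y)$. Good news then leaves the consumer a surplus of exactly $y$. Write $b_0=\Gb(0)$, and let
\[
\rho_n(b)=1-(1-b)^n-nb(1-b)^{n-1}
\]
be the probability of at least two successes in $n$ independent trials with success probability $b$. The next lemma does not require regularity.

\begin{lemma}\label{exist}
Suppose $h\mu\rho_n(b_0)>b_0$. For every sufficiently small $y>0$, there is an equilibrium in which all firms make the threshold offer at $y$. Every consumer has expected payoff at least $y\Gb(y)>0$, and a mass $G(y)H(y\Gb(y))$ of consumers make a second visit.
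\end{lemma}

\begin{proof}
Write $b=\Gb(y)$. For small $y$ the price exceeds $y$, so bad news leaves a negative surplus. The reservation value is then $z(c)=y-c/b$ if $c\le by$, and is negative otherwise. Let consumers visit firms in uniformly random order and continue as long as firms remain and their best option, including not buying, is worth at most $z(c)$. They then take a best option, buying when indifferent. This is optimal after every history, and it gives the stated payoffs and visits.

Each firm receives
\[
V=\frac1n\left(1+H(by)\sum_{j=1}^{n-1}(1-b)^j\right)
\]
visitors and earns $VT(y)$. A deviating firm that leaves surplus $w$ sells $D(w)=V$ if $w\ge y$, and nothing if $w<0$. If $w=y-d$ with $0<d\le y$, it loses a visitor exactly when her cost is at most $bd$ and a later firm gives her good news. Summing over its positions in her order,
\[
V-D(y-d)=\frac{H(bd)}{n}\sum_{j=1}^n(1-b)^{j-1}\left(1-(1-b)^{n-j}\right)=\frac{H(bd)\rho_n(b)}{nb}.
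\]
Fix $\kappa$ with $b_0/\mu<\kappa<h\rho_n(b_0)$. As $y\downarrow0$, we have $b\to b_0$, $nV\to1$ and $T(y)\to\mu$. So for small $y$,
\begin{equation}\label{suff}
\kappa T(y)\ge b_0\qquad\text{and}\qquad D(y-d)\le V(1-\kappa d)\quad\text{for all }d\in[0,y].
\end{equation}
In particular $\kappa y\le1$.

Consider any deviation $(r,F)$, and let $e$ be the point of $[0,y]$ closest to $1/\kappa-r$. For every $d\in[0,y]$,
\[
(1-\kappa e)(r+e-d)-r(1-\kappa d)=\kappa(e-d)\left(1/\kappa-r-e\right)\ge0 .
\]
Setting $x=r+y-d$ and using \eqref{suff}, we obtain
\[
rD(x-r)\le V(1-\kappa e)(x-y+e)^+
\]
for $x\in[r,r+y]$. The inequality extends to all $x$, because the left side is zero below this interval and constant above it. By Remark \ref{mpc} and \eqref{suff}, the deviation earns at most
\[
V(1-\kappa e)T(y-e)\le V(1-\kappa e)\big(T(y)+b_0e\big)\le VT(y). \qedhere
\]
\end{proof}

\begin{example}
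Let there be two firms, with match values uniform on $[0,1]$ and search costs uniform on $[0,\bar c]$. If $\bar c\ge1/2$, Theorem \ref{main} says that in every equilibrium each visited firm charges $1/2$ and nobody searches. Now let $\bar c=1/4$ and $y=1/8$. Then $b=7/8$, $T(y)=49/128$ and $2V=135/128$, and \eqref{suff} holds with $\kappa=392/135$. So it is an equilibrium for both firms to charge $7/16$ and reveal whether the match value exceeds $1/8$. Every consumer expects at least $7/64$, and a mass $7/128$ of consumers visit both firms.
\end{example}

Together with Theorem \ref{main}, the lemma gives the exact boundary.

\begin{theorem}\label{main2}
Let $2\le n<\infty$, and let $H$ be any distribution of positive search costs.
\begin{enumerate}[label=(\roman*)]
\item If the firms share a regular distribution $G$ with mean $\mu$, then the paradox holds if and only if
\[
\liminf_{c\downarrow0}\frac{H(c)}{c}\le\frac1\mu .
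\]
When this fails, there is a continuum of symmetric pure-strategy equilibria in which every consumer has positive expected surplus. They involve active search if $0$ is in the support of $G$.
\item The paradox holds for every profile of distributions $G_1,\dots,G_n$ on $[0,1]$ if and only if $h\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency in both parts is Theorem \ref{main}. A regular $G$ has $b_0=1$, and $\rho_n(1)=1$, so Lemma \ref{exist} applies whenever $h\mu>1$. In that case $H(c)>0$ for all $c>0$, so second visits occur whenever $G(y)>0$. This proves (i). For (ii), if $h>1$, apply (i) to the regular distribution $G(x)=x^k$, with $k\ge1$ so large that its mean $k/(k+1)$ exceeds $1/h$.
\end{proof}

Regularity cannot simply be dropped from part (i). With four firms and Bernoulli values of mean $1/2$, we have $b_0=1/2$ and $\rho_4(b_0)=11/16$. Lemma \ref{exist} then gives active search at $h=3/2$, although $1/\mu=2$.

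\section{Discussion}

The paradox of \cite{whit} relies neither on symmetry nor on search costs being bounded away from zero. With a common regular distribution of match values, it holds exactly when the lower density of search costs at zero, multiplied by the monopoly price, is at most one. When that condition holds, neither entry nor cheaper search for consumers whose costs stay bounded away from zero gives anyone a surplus. When it fails, the Diamond outcome remains an equilibrium outcome but is no longer the only one.

Although $h$ can be changed by altering the costs of very few consumers, the last part of Theorem \ref{main} limits what those few can do for everyone else. Suppose that all but a fraction $\lambda$ of consumers have search costs of at least $c_0>\lambda$. Then $\hat c\le\lambda$. In every equilibrium, those consumers make one visit and expect at most $\lambda$, however many firms there are and however cheaply the others search.

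We have not found the exact threshold for a given irregular distribution or for firms with different distributions, where Theorem \ref{main} gives sufficient conditions only. Nor have we described all equilibria above the threshold, or revisited advertised prices. Finally, independence of match values and passive beliefs are what make a firm's demand depend on its offer only through the surplus it leaves. Without them, one firm's signal or deviation could change what consumers expect from the others, and a different argument would be needed.

\end{document}
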